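# Prescribed learning staircases of polynomial Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

On typical tasks, polynomial Support Vector Machines are expected to learn hierarchically, with a generalization error that descends a staircase. We ask how much of this picture holds for individual tasks. We consider the maximal margin machine of fixed order $d$, with standard gaussian inputs whose dimension tends to infinity. For $2\le r\le d-2$ with $d-r$ even, we construct noise-free realizable tasks whose plateaus of orders $r,r+2,\dots,d-2$ have *any prescribed heights* between $\delta$ and $1-\delta$, where $\delta=\exp(-r^2/200d)$, whatever the normalizing factor of the features. For large $d$, the error may thus alternate $d/2-O(\sqrt d)$ times between values near 0 and values near 1. A lower bound shows that the exponent $r^2/d$ is optimal up to a constant factor. Already for the normalized quadratic machine, the plateau may have any height between $1/4$ and $3/4$. Our tasks depend on a fixed number of input components, and we give no estimates at finite input dimension.

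## I. Introduction

A Support Vector Machine (SVM) maps its inputs to a feature space and selects there the Maximal Margin Hyperplane (MMH) of the training set. If the features are the monomials of $N$ input components, they fall into subspaces of very different dimensions, one for each order. The machine learns these subspaces at different scales of the training set size $M$.

Dietrich, Opper and Sompolinsky [1] computed the resulting staircase with the replica method, for binary inputs and random teachers. Yoon and Oh [2] found a similar behaviour for Gibbs learning. According to [1], for $N^k\ll M\ll N^{k+1}$ the generalization error stays at

$$\epsilon_k=\frac1\pi\arccos\sqrt{B_k/B},\tag{1}$$

where $B_k/B$ is the fraction of the teacher's mean square carried by the orders up to $k$. Risau-Gusman and Gordon [3] studied how the step of the quadratic SVM depends on the normalizing factor of the features, treating these as independent gaussian variables. They concluded in favour of the normalized mapping. For higher orders they anticipated a cascade of hierarchical generalization, governed by the teacher's weight in each subspace.

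In this picture the plateaus decrease, they never exceed $1/2$, and they are determined by the distribution of the teacher's weight among the orders. It is natural to try to improve these predictions for typical teachers into guarantees for every realizable task, perhaps with a better normalization. For kernel ridge regression on the sphere such a guarantee exists: the plateaus of the square error decrease for every target [4].

We show that for the SVM all three properties fail, for every normalizing factor, and we determine the extent of the failure. Beyond the first $O(\sqrt d)$ orders, one may prescribe the height of every second plateau of a machine of order $d$, outside small neighbourhoods of 0 and 1. The teachers that achieve this are homogeneous, so all their weight lies in the subspace of order $d$. Conversely, for the nondegenerate plateaus defined below, an error smaller than $\delta$ at order $k$ can be followed by an error larger than $1-\delta$ at order $j$ only if $\delta\ge c\,e^{-Ck^2/j}$. Our construction attains this bound up to the constants. A good plateau therefore protects the later ones, but only from order about $k^2$ onwards.

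Several other irregularities of learning curves are known. The peaks found in kernel regression [5,6] lie between the plateaus, whose heights still decrease. Chen et al. [7] prescribe the rises and falls of a linear regression risk as features are added, by designing the input distribution. Non-monotone risks [8], errors above chance [9] and failures of convex costs under label noise [10] have also been obtained with specially designed distributions. The work closest to our setting is that of Wen et al. [11]. They prove, for random features with $M\sim N^2$, that teachers depending on few directions invalidate the gaussian treatment of the features. Our teachers are of this kind. We keep the standard inputs, the standard machine and exact labels, and design only the teacher.

In section II we define the model and express each plateau through a convex problem. The examples are constructed in section III. In section IV we prove the matching lower bound and comment on the scope of the results. Section V concludes.

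## II. The model

The inputs are standard gaussian vectors $x\in\mathbb R^N$. The SVM of order $d\ge2$ uses the mapping

$$\Phi(x)=(x,\;a\,x^{\otimes2},\;\dots,\;a^{d-1}x^{\otimes d}),$$

where the normalizing factor $a>0$ may depend arbitrarily on $N$. Put $b=a^2N$. The normalized and non-normalized mappings of [3] correspond to $b=1$ and $b=N$. Up to an irrelevant factor, the kernel is

$$\mathcal K(x,x')=\sum_{m=1}^d b^m\,(x\cdot x'/N)^m .$$

A *rule* is a measurable function $\tau$, with values $\pm1$, of a fixed number of input components. We say that it has the *parity of $d$* if $\tau(-x)=(-1)^d\tau(x)$. The training set consists of $M$ independent inputs $x^\mu$ with labels $\tau^\mu=\tau(x^\mu)$. As in [3] there is no threshold. The MMH is the shortest $w$ such that $\tau^\mu\,w\cdot\Phi(x^\mu)\ge1$ for all $\mu$. Its output is $\hat f=w\cdot\Phi$, and its generalization error is $\epsilon_g=P_x(\tau\hat f\le0)$.

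The positions of the steps depend on the normalization. Define

$$A=\min\{\max\{b,1\},\sqrt N\},\qquad T_k=N^kA^{d-k}.$$

Thus $T_k=N^k$ for the normalized mapping and $T_k=N^{(d+k)/2}$ for the non-normalized one. Fix $0<\zeta<1/4$. For $1\le k\le d-1$, the *plateau of order $k$* is the range

$$N^\zeta\,T_k\le M\le N^{-\zeta}\,T_{k+1}.\tag{2}$$

We take $N\to\infty$ with $d$ and $\tau$ fixed. For $M\ge N^{d+\zeta}$ and a realizable rule, $\epsilon_g\to0$ in probability by the Vapnik–Chervonenkis bound [12], because the feature space has dimension $O(N^d)$.

We write $\|\cdot\|$ for the gaussian $L^2$ norm, $\mathcal P_k$ for the polynomials of degree at most $k$, and $\Pi_k$ for the orthogonal projection onto $\mathcal P_k$. In any number of variables, a nonzero $u\in\mathcal P_k$ satisfies

$$\|u\|_4\le3^{k/2}\|u\|,\qquad P(|u|\le t\|u\|)\le Ck\,t^{1/k}.\tag{3}$$

These are hypercontractivity [13] and the Carbery–Wright inequality, in which $C$ is an absolute constant [14].

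The plateaus are governed by the cost

$$L(f)=E\,(1-\tau f)_+^2 .$$

We call the order $k$ *regular* for $\tau$ if $\Pi_k\tau\ne0$ and $\tau$ is not almost everywhere the sign of an element of $\mathcal P_k$.

**Lemma 1.**

(a) *If $k$ is regular, $L$ has a unique minimizer $f_k$ on $\mathcal P_k$. It is nonzero, depends only on the variables of $\tau$, and has the parity of $\tau$ if $\tau$ has one. We define*

$$\epsilon_k=P(\tau f_k<0).$$

(b) *Suppose that $k$ is regular for $\tau$ and that $P(\tau_i\ne\tau)\to0$, where the number of variables of $\tau_i$ may grow. Then $k$ is eventually regular for $\tau_i$, and $\epsilon_k(\tau_i)\to\epsilon_k(\tau)$.*

(c) *If $\|\Pi_k\tau\|$ is positive and smaller than a constant depending only on $k$, then $k$ is regular and $\|f_k-\Pi_k\tau\|\le C_k\|\Pi_k\tau\|^2$.*

*Proof.* (a) Work first with the variables of $\tau$. Every nonzero $u\in\mathcal P_k$ has $E(\tau u)_-^2>0$. By compactness, $L(u)\ge E(\tau u)_-^2\ge c_0\|u\|^2$ for some $c_0>0$. Hence a minimizer $f_k$ exists, and $L(f_k)>0$. It is nonzero, since the gradient of $L$ at 0 is $-2\Pi_k\tau$.

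Stationarity means that

$$\psi=\tau(1-\tau f_k)_+$$

is orthogonal to $\mathcal P_k$. Integrating out additional variables shows that this holds in any number of variables. Choose $c>0$ such that $\Omega=\{1-\tau f_k\ge c\}$ has positive probability. For every function $u$ we have, pointwise,

$$(1-\tau(f_k+u))_+^2\ge(1-\tau f_k)_+^2-2\psi u+1_\Omega\min(u^2,c^2).\tag{4}$$

Outside $\Omega$ this is convexity. On $\Omega$ it follows by separating the cases $\tau u\le1-\tau f_k$ and $\tau u>1-\tau f_k$.

Given a degree $d\ge k$, use (3) to choose $t>0$ such that $P(|u|\le t\|u\|)\le P(\Omega)/2$ for all nonzero $u\in\mathcal P_d$. Then, for $u\in\mathcal P_d$ with $\|u\|=\gamma>0$,

$$E\,1_\Omega\min(u^2,c^2)\ge\Gamma(\gamma):=\tfrac12P(\Omega)\min(t^2\gamma^2,c^2)>0.\tag{5}$$

This bound does not depend on the number of variables. Equations (4) and (5) give uniqueness, and uniqueness gives the parity.

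(b) Let $L_i$ be the cost for $\tau_i$. By (3),

$$|L_i(f)-L(f)|\le C_k(1+\|f\|)^2P(\tau_i\ne\tau)^{1/2}\qquad(f\in\mathcal P_k).$$

Fix $\gamma<\|f_k\|$. By (4) and (5), for large $i$ we have $L_i>L_i(f_k)>0$ on the sphere of radius $\gamma$ around $f_k$ in $\mathcal P_k$. By convexity the same holds outside it.

It follows that $\tau_i$ is not the sign of some $u\in\mathcal P_k$, since otherwise $L_i(Ru)\to0$ as $R\to\infty$. It also follows that the minimizer of $L_i$ lies within $\gamma$ of $f_k$, so it is nonzero and $\Pi_k\tau_i\ne0$. As $\gamma$ is arbitrary and $f_k\ne0$ almost everywhere, the errors converge.

(c) Put $F=\Pi_k\tau$. We use $(1-y)_+^2=(1-y)^2-(y-1)_+^2$ and $(y-1)_+\le y^2/4$. With (3), these give

$$L(f)\ge1-2\|F\|\|f\|+\|f\|^2-9^k\|f\|^4/16\qquad(f\in\mathcal P_k).$$

For small $\|F\|$, this exceeds $L(0)=1$ on the sphere $\|f\|=3\|F\|$. As in (b), $k$ is regular and $\|f_k\|\le3\|F\|$. Stationarity reads $f_k-F=\Pi_k[\tau(\tau f_k-1)_+]$. The norm of the right side is at most $\|f_k\|_4^2/4\le C_k\|F\|^2$. ∎

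We now show that $\epsilon_k$ is the height of the plateau. The mechanism was identified in [1]: the features not yet learned contribute only to the diagonal of the kernel matrix, and so act as slack variables with a quadratic cost. We include a proof that covers arbitrary $a$.

**Proposition 1.** *Let $k$, with $1\le k\le d-1$, be regular for $\tau$. Suppose that $\tau$ has the parity of $d$, or that $b\le\sqrt N$. Then, in the range (2), $\|\hat f-f_k\|\to0$ and $\epsilon_g\to\epsilon_k$ in probability.*

*Proof.* Write $x=\sqrt N\rho\,\omega$ with $|\omega|=1$. Let $Y_{ji}$, $i\le D_j$, be orthonormal spherical harmonics of degree $j$. Put $G_j(\omega\cdot\omega')=D_j^{-1}\sum_iY_{ji}(\omega)Y_{ji}(\omega')$, so that $G_j(1)=1$. The Gegenbauer expansion of a power is

$$(\omega\cdot\omega')^m=\sum_{j=m,m-2,\dots}\mu_{mj}\,G_j(\omega\cdot\omega'),\qquad \frac{\mu_{mj}}{D_j}=\frac{m!}{2^l\,l!}\prod_{i=0}^{m-l-1}\frac1{N+2i},\tag{6}$$

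where $l=(m-j)/2$. We have $\sum_j\mu_{mj}=1$, $D_j\asymp N^j$ and $\mu_{mj}\asymp N^{-(m-j)/2}$. In particular $\mu_{mm}\to1$.

The output of the SVM depends only on the kernel. We may therefore use the features

$$(b^m\mu_{mj}/D_j)^{1/2}\rho^mY_{ji}(\omega).$$

Call them *low* if $j\le k$ and *high* if $j>k$. The low features span a space $V\subset\mathcal P_d$ of dimension $O(N^k)$. Put $\lambda=\sum_{m>k}b^m$. Below, constants do not depend on $N$ or $b$.

*Step 1: the high features.* For $k<j\le m\le d$,

$$b^m\mu_{mj}/\lambda\le CA^{j-d}=CN^j/T_j.\tag{7}$$

This is clear if $b\le1$. If $b\ge1$, it follows from $b^m/\lambda\le A^{m-d}$ and $\mu_{mj}\le CA^{j-m}$.

Let $\mathbf G_j$ be the matrix with entries $G_j(\omega^\mu\cdot\omega^\nu)$. Proposition 3 of [4] implies that $E\|\mathbf G_j-I\|_{\rm op}\to0$ if $M\le N^{j-\zeta/2}$. For larger $M$, split the patterns into groups of at most this size. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Hence, for all $M$,

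$$E\|\mathbf G_j-I\|_{\rm op}\le o(1)+CMN^{\zeta/2-j}.$$

Multiply this by $b^m\mu_{mj}/\lambda\le1$. By (2) and (7) the product tends to zero. Moreover $\max_\mu|\rho^\mu-1|\to0$ in probability, because $M$ is polynomial in $N$. So the Gram matrix $H$ of the high features satisfies

$$\|H/\lambda-I\|_{\rm op}\to0\quad\text{in probability}.\tag{8}$$

For each $m$ the features are orthogonal in $L^2$. By (7), the output $h$ of any high weight vector $w_{\rm hi}$ therefore satisfies

$$\|h\|^2\le C\lambda|w_{\rm hi}|^2/T_{k+1}.\tag{9}$$

*Step 2: the low features.* A Hermite polynomial of pure degree $j$ in $n$ fixed variables is within $o(1)$, in $L^2$, of a harmonic homogeneous polynomial of degree $j$ on $\mathbb R^N$. It suffices to check this for the polynomials ${\rm He}_j(e\cdot x)$, with $e$ a unit vector of $\mathbb R^n$, since they span that space. Average the harmonic polynomial $(e\cdot x+i\,e'\cdot x)^j$ over the unit vectors $e'$ of the remaining $N-n$ coordinates. By the binomial formula, the average tends in $L^2$ to $E_Z(e\cdot x+iZ)^j={\rm He}_j(e\cdot x)$, where $Z$ is standard gaussian.

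The Hermite components of $\psi$ of degree at most $k$ vanish. Those of degree larger than $d$ are orthogonal to $V$. The others are close to harmonic polynomials of degree larger than $k$, which are also orthogonal to $V$. Thus

$$\sup\{|E\psi v|:v\in V,\ \|v\|\le1\}\to0.\tag{10}$$

Next, replace each Hermite component of $f_k$, of degree $j$, by $\rho^{m-j}$ times its harmonic approximation. If $b\le\sqrt N$, take $m=j$, except that $m=2$ for $j=0$. If $b>\sqrt N$, take $m=d$, which is possible by parity. This gives $v_N\in V$ with $\|v_N-f_k\|\to0$.

The squared weight needed for one component is at most $CN^{(m+j)/2}b^{-m}$. We claim that $\lambda N^{(m+j)/2}b^{-m}\le d\,T_k$.

- If $b\le1$, then $\lambda\le d\,b^m$ and $(m+j)/2\le k$.
- If $1\le b\le\sqrt N$, the expression is at most $d\,N^{(m+j)/2}A^{d-m}\le d\,T_{(m+j)/2}$.
- If $b>\sqrt N$, it is at most $d\,N^{(d+j)/2}=d\,T_j$.

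So $v_N$ is the output of a low weight vector of squared length at most $CT_k/\lambda$.

*Step 3: comparison.* Let $\hat E$ denote the average over the training set, and let $\hat L$ be the corresponding cost. In the rest of the proof, limits are in probability. We have $\hat L(v_N)\to L(f_k)$ and $\hat L(f_k)\to L(f_k)$.

By (8), high weights can interpolate the values $\tau^\mu(1-\tau^\mu v_N(x^\mu))_+$ with squared length at most $(1+o(1))M\hat L(v_N)/\lambda$. Together with $v_N$, they satisfy all the margin constraints. Hence the MMH exists with probability tending to one, and

$$\lambda|w|^2/M\le L(f_k)+o(1).$$

Split its output into low and high parts, $\hat f=\hat v+\hat h$. By (9) and (2), $\|\hat h\|\to0$. The constraints give $|\hat h(x^\mu)|\ge(1-\tau^\mu\hat v(x^\mu))_+$. Therefore

$$\hat L(\hat v)\le\|H\|_{\rm op}|w|^2/M\le L(f_k)+o(1).\tag{11}$$

*Step 4: convergence.* The space $W=V+\mathbb Rf_k$ has dimension $o(M)$. Fix $\gamma>0$. Uniformly over $u\in W$ with $\|u\|\le\gamma$,

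$$(\hat E-E)\,\psi u\to0,\qquad(\hat E-E)\,1_\Omega\min(u^2,c^2)\to0.\tag{12}$$

For the first limit, expand $u$ in an orthonormal basis of $W$. By (3), the mean square of the supremum is at most $\gamma^23^d\|\psi\|_4^2\dim W/M$. For the second, symmetrization and the contraction inequality [15] bound the expected supremum by $Cc\gamma\sqrt{\dim W/M}$.

Suppose that $\|\hat v-f_k\|>\gamma$. For large $N$, the segment from $v_N$ to $\hat v$ contains a point $v$ with $\|v-f_k\|=\gamma$. Convexity and (11) give $\hat L(v)\le L(f_k)+o(1)$. On the other hand, (4), (5), (10) and (12), together with $E\psi f_k=0$, give $\hat L(v)\ge L(f_k)+\Gamma(\gamma)-o(1)$. This event thus has vanishing probability.

Hence $\|\hat f-f_k\|\to0$. Since $f_k\ne0$ almost everywhere, $\epsilon_g\to\epsilon_k$. ∎

To summarize, for a rule with the parity of $d$, the normalizing factor moves the regular plateaus along the $M$ axis and leaves their heights unchanged. When the low order Hermite coefficients of the rule are small, they determine these heights to leading order.

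## III. Results

Our main result is the following.

**Theorem 1.** *Let $2\le r\le d-2$ with $d-r$ even, and put*

$$\delta=\exp\left(-\frac{r^2}{200\,d}\right).$$

*Let $e_r,e_{r+2},\dots,e_{d-2}$ be any numbers in $(\delta,1-\delta)$, and let $\xi>0$. There is a homogeneous polynomial of degree $d$, in a fixed number of variables, whose sign $\tau$ has the following properties. All the orders $1,\dots,d-1$ are regular, and*

$$\epsilon_k=\epsilon_{k+1}=e_k\quad(k=r,r+2,\dots,d-2),\qquad|\epsilon_k-\tfrac12|<\xi\quad(1\le k<r).$$

*For every choice of $a=a(N)>0$, the error of the SVM of order $d$ tends in probability to $\epsilon_k$ on the plateau of order $k$, and to zero for $M\ge N^{d+\zeta}$.*

For example, fix a small $\delta_0$ and take $r$ just above $\sqrt{200\,d\ln(1/\delta_0)}$. For large $d$, the error can then pass from below $\delta_0$ to above $1-\delta_0$, or back, $d/2-O(\sqrt d)$ times.

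The construction starts from a rule whose Hermite coefficients of degree less than $d$ all vanish. We first show that these coefficients can then be chosen freely, by changing the rule very little.

**Lemma 2.** *Let $g$ be a polynomial of degree $d$ on $\mathbb R^n$ that has $d$ simple real zeros on some straight line. Suppose that $\Pi_{d-1}\,{\rm sign}\,g=0$. There is a continuous map $F\mapsto p_F$, from a neighbourhood of 0 in $\mathcal P_{d-1}$ to $\mathcal P_{d-1}$, such that $p_0=0$ and*

$$\Pi_{d-1}\,{\rm sign}(g+p_F)=F.$$

*If $g$ and $F$ have the parity of $d$, so does $p_F$.*

*Proof.* Choose $d+1$ successive points of the line at which $g$ alternates in sign. Let $U$ be a small open $L^2$ ball around 0 in $\mathcal P_{d-1}$. For $p\in U$, the polynomial $g+p$ still alternates at these points, and also at all their sufficiently small translates. It therefore has $d$ simple zeros on each of the translated lines.

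The map $p\mapsto\Pi_{d-1}\,{\rm sign}(g+p)$ is continuous on $U$. Suppose that $p$ and $p'$ have the same image. Then

$$E\big[({\rm sign}(g+p)-{\rm sign}(g+p'))\,((g+p)-(g+p'))\big]=0.$$

The integrand is nonnegative, so the two signs agree almost everywhere. By continuity, $(g+p)(g+p')\ge0$ everywhere. Hence $g+p'$ vanishes at the $d$ simple zeros of $g+p$ on each translated line. Since $p-p'$ has degree less than $d$, it vanishes on these lines. They cover an open set, so $p=p'$.

By invariance of domain, the map is a homeomorphism of $U$ onto an open set, which contains 0. Let $F\mapsto p_F$ be its inverse. Under the parity assumption, $(-1)^dp_F(-x)$ lies in $U$ and has the same image as $p_F$, so the two coincide. ∎

We now build $g$ in the plane. Put $z=x_1+ix_2=\sqrt{2s}\,e^{i\varphi}$. Then $s$ has density $e^{-s}$, and $\varphi$ is uniform and independent of $s$. Write

$$d=r+2J+2,\qquad t=\frac{r^2}{200\,d},$$

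so that $P(s>t)=\delta$.

**Lemma 3.** *There are numbers $t<t_0<\dots<t_J$ such that*

$$g={\rm Re}(z^r)\prod_{i=0}^J(t_i-s)$$

*satisfies the hypotheses of Lemma 2.*

*Proof.* We use the classical fact that the sign of the error of a best $L^1$ approximation is orthogonal to the approximating space [16]. It has served to construct rules with vanishing low order moments in [17].

Let $\nu(ds)=s^{r/2}e^{-s}ds$ on $(0,\infty)$. Let $P$ minimize $\int|P|\,d\nu$ among the polynomials with leading term $(-s)^{J+1}$. Differentiation gives

$$\int{\rm sign}(P)\,q\,d\nu=0\qquad(\deg q\le J).\tag{13}$$

If $P$ had at most $J$ sign changes on $(0,\infty)$, the monic polynomial with these zeros would contradict (13). Thus $P=\prod_{i=0}^J(t_i-s)$ with $0<t_0<\dots<t_J$.

The zero set of $g={\rm Re}(z^r)P(s)$ consists of $r$ lines and $J+1$ concentric circles. A generic line passing close to the origin meets it in $d$ simple zeros.

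Consider a monomial in $z,\bar z$ of degree $l<d$. Its angular average against ${\rm sign}\cos r\varphi$ vanishes unless its frequency is an odd multiple of $r$. In that case $l=r+2i$ with $0\le i\le J$. The radial integral is then proportional to $\int{\rm sign}(P)s^i\,d\nu$, which is zero. Hence $\Pi_{d-1}\,{\rm sign}\,g=0$.

It remains to prove that $t_0>t$. Taking $q=P/(t_0-s)$ in (13) shows that $t_0$ is the median of the measure $|q|\,d\nu$. It therefore suffices to prove that

$$\int_0^t|q|\,d\nu<\int_{8t}^d|q|\,d\nu.\tag{14}$$

This is a restricted range inequality, of the kind familiar for incomplete polynomials.

Put $c=8t=r^2/25d$ and $Q(s)=q(s)(1-s/d)^d$. The degree $l=J+d$ of $Q$ satisfies $l+1\le3d/2$. Expand $Q$ in the Legendre polynomials of $[c,d]$. These are bounded by 1 on that interval. On $[0,c]$, the one of degree $i\le l$ is bounded by

$$\left(\frac{1+\sqrt{c/d}}{1-\sqrt{c/d}}\right)^i\le e^{3i\sqrt{c/d}}\le e^{0.9r},$$

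since $\sqrt{c/d}=r/5d\le1/5$. Consequently

$$\max_{[0,t]}|Q|\le\frac{(l+1)^2}{d-c}\,e^{0.9r}\int_c^d|Q|\,ds\le3d\,e^{0.9r}c^{-r/2}\int_c^d|q|\,d\nu,$$

where we used $(1-s/d)^d\le e^{-s}$.

On $[0,t]$ we have $(1-s/d)^d\ge e^{-2s}$, so $|q|e^{-s}\le e^t|Q|$ there. The ratio of the left side of (14) to the right side is thus at most

$$e^t\,\frac{3dt}{r/2+1}\,e^{0.9r}\,8^{-r/2}\le0.03\,r\,e^{-0.13r}<1 .\qquad∎$$

*Proof of Theorem 1.* Let $g$ be given by Lemma 3, and put $\tau_0={\rm sign}\,g$. For $0\le i\le J$ and $0\le\theta\le\pi$, define

$$\Lambda_{i,\theta}={\rm Re}(e^{i\theta}z^r)\,L_i^{(r)}(s).$$

Here the $i$ in the exponential is the imaginary unit, and $L_i^{(r)}$ is the Laguerre polynomial of degree $i$. The function $\Lambda_{i,\theta}$ has degree $r+2i$. It is orthogonal to all polynomials of lower degree, by angular integration and the orthogonality of $L_i^{(r)}$ for the weight $s^re^{-s}$.

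The polynomial $L_i^{(r)}$ is positive on $[0,t]$. Indeed, $y=s^{(r+1)/2}e^{-s/2}L_i^{(r)}(s)$ solves [18, Eq. (5.1.2)]

$$y''=\left(\frac{r^2-1}{4s^2}-\frac{2i+r+1}{2s}+\frac14\right)y .$$

The bracket is positive on $(0,t]$. Since $y(0)=y'(0)=0$ and $y$ is initially positive, $y$ remains convex and increasing there.

It follows that $\tau_0$ and $\Lambda_{i,0}$ have the same sign almost everywhere on $\{s\le t\}$. As $\Lambda_{i,\pi}=-\Lambda_{i,0}$, we obtain

$$P(\tau_0\Lambda_{i,0}<0)\le\delta,\qquad P(\tau_0\Lambda_{i,\pi}<0)\ge1-\delta.\tag{15}$$

Put $\Lambda_*=1$ if $d$ is even, and $\Lambda_*=x_2$ if $d$ is odd. In both cases $P(\tau_0\Lambda_*<0)=1/2$. In the first case this holds because $E\tau_0=0$, and in the second because $\tau_0$ is even in $x_2$.

For $\boldsymbol\theta=(\theta_0,\dots,\theta_J)\in[0,\pi]^{J+1}$ and small $\eta>0$, let

$$F_{\boldsymbol\theta}=\eta^{J+2}\Lambda_*+\sum_{i=0}^J\eta^{J+1-i}\Lambda_{i,\theta_i},\qquad g_{\boldsymbol\theta}=g+p_{F_{\boldsymbol\theta}},\qquad\tau_{\boldsymbol\theta}={\rm sign}\,g_{\boldsymbol\theta}.$$

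By Lemma 2, $\Pi_k\tau_{\boldsymbol\theta}=\Pi_kF_{\boldsymbol\theta}$ for $k<d$. Each term of $F_{\boldsymbol\theta}$ dominates those of lower degree. By Lemma 1(c), all the orders $1,\dots,d-1$ are regular for small $\eta$. Moreover, as $\eta\to0$, uniformly in $\boldsymbol\theta$,

$$\eta^{-(J+1-i)}f_{r+2i}-\Lambda_{i,\theta_i}\to0,\qquad\eta^{-(J+2)}f_k\to\Lambda_*\quad(1\le k<r)$$

in $L^2$, and $P(\tau_{\boldsymbol\theta}\ne\tau_0)\to0$. By (15), we can fix $\eta$ such that:

- $\epsilon_{r+2i}<e_{r+2i}$ on the face $\theta_i=0$ of the cube;
- $\epsilon_{r+2i}>e_{r+2i}$ on the face $\theta_i=\pi$;
- $|\epsilon_k-1/2|<\xi$ on the whole cube, for $1\le k<r$.

We now make the teacher homogeneous. Let $S_n=(x_3^2+\dots+x_{n+2}^2)/n$. Since $g_{\boldsymbol\theta}$ has the parity of $d$,

$$g^{(n)}_{\boldsymbol\theta}=S_n^{d/2}\,g_{\boldsymbol\theta}\big(z/\sqrt{S_n}\big)$$

is a homogeneous polynomial of degree $d$. Whenever $n\to\infty$ and $\boldsymbol\theta_n\to\boldsymbol\theta$, the sign of $g^{(n)}_{\boldsymbol\theta_n}$ tends to $\tau_{\boldsymbol\theta}$ in probability. By Lemma 1(b) and compactness of the cube, regularity and the three strict inequalities persist for some fixed $n$.

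For this $n$, the heights are continuous in $\boldsymbol\theta$, again by Lemma 1(b). The Poincaré–Miranda theorem states that a continuous map of a cube has a zero if each component has opposite signs on the corresponding pair of faces. It gives a $\boldsymbol\theta$ at which $\epsilon_{r+2i}=e_{r+2i}$ for all $i$.

The resulting rule is realizable and has the parity of $d$. Lemma 1(a) gives $f_{k+1}=f_k$ when $d-k$ is even. Proposition 1 applies for every $a$, which completes the proof. ∎

The constant 200 has not been optimized, and the statement is empty unless $\delta<1/2$. The phenomenon itself does not require high orders. It is present in the quadratic machine of [3].

**Theorem 2.** *Let $1/4<e<3/4$. There is a teacher*

$$x_1^2+\alpha x_1-\beta\,(x_2^2+\dots+x_{n+1}^2)/n,$$

*with $n$ fixed and $|\alpha|$ as small as desired, for which the quadratic SVM with the normalized mapping has $\epsilon_g\to e$ in probability for $N^{1+\zeta}\le M\le N^{2-\zeta}$.*

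*Proof.* Choose $u>0$ such that $P(|x_1|>u)=1/2$. Then $g=x_1^2-u^2$ satisfies the hypotheses of Lemma 2. Apply that lemma to

$$F_\theta=\eta\,[(x_1-u)\cos\theta+\sin\theta],\qquad0\le\theta\le\pi.$$

The sign of $F_0$ differs from that of $g$ on $\{x_1<-u\}$, which has probability $1/4$. For $F_\pi=-F_0$ the corresponding probability is $3/4$. By Lemma 1(c), for small $\eta$ the order 1 is regular for every $\theta$, and $\epsilon_1$ is below $e$ at $\theta=0$ and above $e$ at $\theta=\pi$.

Multiply the constant term of $g+p_{F_\theta}$ by $(x_2^2+\dots+x_{n+1}^2)/n$. By Lemma 1(b) these properties persist for large $n$, and $\epsilon_1$ is continuous in $\theta$. The intermediate value theorem gives $\epsilon_1=e$. Proposition 1 applies with $b=1$, and $\alpha\to0$ as $\eta\to0$. ∎

As $\alpha\to0$, the linear part carries a vanishing fraction of the teacher's mean square. Formula (1) would then give a height tending to $1/2$.

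## IV. Discussion

Theorem 1 leaves out the early plateaus, and the heights within $\delta$ of 0 or 1. Both restrictions are necessary.

**Theorem 3.** *Let $1\le k\le j$ be regular orders for a rule $\tau$, and put $\bar\epsilon_k=\min(\epsilon_k,1-\epsilon_k)$. Then*

$$\sqrt{1-\epsilon_j}+2\sqrt{\bar\epsilon_k}\ \ge\ \tfrac15\exp(-2000\,k^2/j),\tag{16}$$

$$\epsilon_j\ \le\ 8\,\bar\epsilon_k+3k/\sqrt j.\tag{17}$$

Apply (16) with $k=r$ and $j=d-2$. It shows that Theorem 1 becomes false if $\delta$ is replaced by any number smaller than

$$\tfrac1{225}\exp\big(-4000\,r^2/(d-2)\big).$$

This remains so if the teacher is no longer required to be homogeneous, or even polynomial. The exponent $r^2/d$ is thus optimal up to a constant factor throughout its range. For fixed small $\delta$, the first freely adjustable order is of size $\sqrt d$. For $r=d-2$, the highest possible plateau is $1-e^{-\Theta(d)}$.

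The proof rests on two estimates for the Hermite spectrum of the sign of a polynomial. The first is a standard consequence of Kane's bound on gaussian noise sensitivity [19]. For the second we replace his random circles by random spheres, on which we use a Christoffel function and Nikolskii's inequality.

**Lemma 4.** *Let $\chi={\rm sign}\,p$, where $p\in\mathcal P_k$ is nonzero, and let $j\ge k\ge1$. Then*

$$\|\chi-\Pi_j\chi\|^2\le\frac{3k}{2\sqrt j},\qquad\|\Pi_j\chi\|^2\ge\frac1{18}\,e^{-4000k^2/j}.$$

*Proof.* Let $W_l$ be the squared norm of the Hermite component of $\chi$ of degree $l$. Then $\sum_lW_l=1$. For standard gaussian inputs with correlation $y$, the mean product of the two values of $\chi$ is $\sum_lW_ly^l$.

Let $x,x'$ be independent inputs. The function $\theta\mapsto p(x\cos\theta+x'\sin\theta)$ is stationary and almost surely has at most $2k$ zeros per period. An arc of length $\theta$ therefore contains a zero with probability at most $k\theta/\pi$. Hence [19]

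$$\sum_lW_l(1-\cos^l\theta)\le2k\theta/\pi.$$

Take $\theta=\sqrt{2/j}$. For $l>j$ we have $\cos^l\theta\le e^{-l\theta^2/2}\le1/e$. The first estimate follows, since $2\sqrt2/(\pi(1-1/e))<3/2$.

For the second estimate, put $q=\lceil1700k^2/j\rceil$. It suffices to prove that $\|\Pi_j\chi\|^2\ge9^{-q}/2$.

By Hölder's inequality and (3), $\|p\|^3\le\|p\|_1\|p\|_4^2\le3^k\|p\|_1\|p\|^2$. Thus $\|\Pi_k\chi\|\ge\|p\|_1/\|p\|\ge3^{-k}$. This settles the case $q\ge k$.

Suppose that $q<k$, and consider the sphere $S^{2q}$ with its uniform probability measure. The polynomials of degree at most $n$ on it form a space of dimension

$$\mathcal D_n=\binom{n+2q}{2q}+\binom{n+2q-1}{2q}=\Big(1+\frac nq\Big)\prod_{i=1}^{2q-1}\Big(1+\frac ni\Big).$$

The last expression gives $\mathcal D_{3k}\le9^q\mathcal D_k$. The first gives $\mathcal D_{3k}\le2(5ek/2q)^{2q}$.

The reproducing kernel of this space equals $\mathcal D_n$ on the diagonal. So each of its elements satisfies $\|f\|_\infty^2\le\mathcal D_n\|f\|_2^2$, and hence Nikolskii's inequality $\|f\|_\infty\le\mathcal D_n\|f\|_1$.

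Let $P$ be a polynomial of degree at most $k$ that is not identically zero on the sphere. Let $(u_i)$ be a basis of the polynomials of degree at most $k$ on the sphere, orthonormal for the weight $|P|$. Put

$$\Psi=P\sum_iu_i^2.$$

Then $\Psi$ has degree at most $3k$, has the sign of $P$, and satisfies $\|\Psi\|_1=\mathcal D_k$. At each point, $\sum_iu_i^2$ is the maximum of $u^2$ over the polynomials $u$ of degree at most $k$ with $\int|P|u^2=1$. Nikolskii's inequality for $Pu^2$ therefore gives $\|\Psi\|_\infty\le\mathcal D_{3k}$. Testing against $\Psi$, we find that the projection of ${\rm sign}\,P$ onto the degrees at most $3k$ has squared norm at least

$$\frac{\|\Psi\|_1^2}{\|\Psi\|_2^2}\ge\frac{\|\Psi\|_1}{\|\Psi\|_\infty}\ge9^{-q}.\tag{18}$$

Apply (18) to $P(\omega)=p(X\omega)$, where $X$ is a standard gaussian matrix with $2q+1$ columns. This polynomial is almost surely nonzero on the sphere. The inputs $X\omega$ and $X\omega'$ have correlation $\omega\cdot\omega'$. Averaging over $X$ yields

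$$9^{-q}\le\sum_lW_l\,\pi_l,\qquad\pi_l=\iint Z(\omega\cdot\omega')\,(\omega\cdot\omega')^l\,d\omega\,d\omega',$$

where $Z$ is the reproducing kernel for the degrees at most $3k$.

By (6) in dimension $2q+1$, $\pi_l=\sum_{i\le3k}\mu_{li}\le1$. Also $|Z|\le\mathcal D_{3k}$, and

$$E|\omega_1|^l=\prod_{i=0}^{q-1}\frac{2i+1}{l+2i+1}\le(q/l)^q$$

by the inequality of arithmetic and geometric means. For $l>j$ we obtain

$$\pi_l\le2\Big(\frac{25e^2k^2}{4qj}\Big)^q\le2\cdot36^{-q}\le\tfrac12\,9^{-q}.$$

Thus $\sum_{l\le j}W_l\ge9^{-q}/2$. ∎

*Proof of Theorem 3.* Each error costs at least 1, so

$$\epsilon_j\le L(f_j)\le L(\Pi_j\tau)\le\|\tau-\Pi_j\tau\|^2=1-\|\Pi_j\tau\|^2.$$

One of the two functions $\chi=\pm\,{\rm sign}\,f_k$ satisfies $\|\tau-\chi\|=2\sqrt{\bar\epsilon_k}$. For this choice,

$$\|\Pi_j\chi\|\le\sqrt{1-\epsilon_j}+2\sqrt{\bar\epsilon_k},\qquad\epsilon_j\le8\bar\epsilon_k+2\|\chi-\Pi_j\chi\|^2.$$

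Lemma 4 gives (16) and (17). ∎

The construction shows why the cascade can fail. The cost $L(f_k)$ never increases with $k$, but it is sensitive to the rare patterns on which a polynomial is large. In our examples, the patterns with $s>t$ cancel almost exactly the contribution of all the others to the low order Hermite coefficients. The small remainder decides the sign of the student on the bulk of the inputs. When the order reaches about $r^2$, polynomials resolve the bulk itself, and this cancellation becomes impossible.

Our results do not contradict the predictions of [1,3] for random teachers. The examples are nevertheless stable: by Lemma 1(b), small changes of the teacher's coefficients that preserve its parity change the heights only slightly.

Three limitations should be noted. First, the coefficients in $F_{\boldsymbol\theta}$ are small, so the dimension $N$ needed to observe many reversals may be very large, and we have not estimated it. Second, we do not describe the crossovers between the plateaus. Third, our plateaus come in equal pairs because the rule has a parity. We do not know whether a rule without parity allows consecutive plateaus to be prescribed independently.

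## V. Conclusion

We have determined how far hierarchical generalization extends from typical to individual tasks, for polynomial SVMs with gaussian inputs of diverging dimension and rules depending on a fixed number of components. For rules with the parity of the machine, the normalizing factor fixes where the regular plateaus occur and has no effect on their heights. Those heights need not decrease, may exceed $1/2$, and are not determined by the distribution of the teacher's weight among the orders.

From order $r$ onwards, every second plateau of a machine of order $d$ can be prescribed to within $\exp(-\Theta(r^2/d))$ of the extreme values 0 and 1, and this exponent cannot be improved. What remains of the cascade for every rule is a weaker property: a small error on a regular plateau of order $k$ guarantees a small error on the regular plateaus of order much larger than $k^2$.

## References

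[1] R. Dietrich, M. Opper and H. Sompolinsky, Phys. Rev. Lett. **82**, 2975 (1999); arXiv:cond-mat/9811421.

[2] H. Yoon and J.-H. Oh, J. Phys. A **31**, 7771 (1998).

[3] S. Risau-Gusman and M. B. Gordon, *Generalization properties of finite size polynomial Support Vector Machines*, arXiv:cond-mat/0002071.

[4] B. Ghorbani, S. Mei, T. Misiakiewicz and A. Montanari, *Linearized two-layers neural networks in high dimension*, Ann. Statist. **49**, 1029 (2021); arXiv:1904.12191.

[5] T. Liang, A. Rakhlin and X. Zhai, *On the multiple descent of minimum-norm interpolants and restricted lower isometry of kernels*, arXiv:1908.10292.

[6] T. Misiakiewicz, *Spectrum of inner-product kernel matrices in the polynomial regime and multiple descent phenomenon in kernel ridge regression*, arXiv:2204.10425.

[7] L. Chen, Y. Min, M. Belkin and A. Karbasi, *Multiple descent: design your own generalization curve*, NeurIPS (2021).

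[8] M. Loog, T. Viering and A. Mey, *Minimizers of the empirical risk and risk monotonicity*, NeurIPS (2019).

[9] A. Kowalczyk and O. Chapelle, *An analysis of the anti-learning phenomenon for the class symmetric polyhedron*, ALT (2005).

[10] P. M. Long and R. A. Servedio, Mach. Learn. **78**, 287 (2010).

[11] G. G. Wen, H. Hu, Y. M. Lu, Z. Fan and T. Misiakiewicz, *When does Gaussian equivalence fail and how to fix it*, arXiv:2512.03325.

[12] V. N. Vapnik, *The Nature of Statistical Learning Theory* (Springer, 1995).

[13] S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).

[14] A. Carbery and J. Wright, Math. Res. Lett. **8**, 233 (2001).

[15] M. Ledoux and M. Talagrand, *Probability in Banach Spaces* (Springer, 1991).

[16] A. Pinkus, *On $L^1$-Approximation* (Cambridge University Press, 1989).

[17] I. Diakonikolas, D. M. Kane, T. Pittas and N. Zarifis, *The optimality of polynomial regression for agnostic learning under Gaussian marginals in the SQ model*, COLT (2021).

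[18] G. Szegő, *Orthogonal Polynomials*, 4th ed. (American Mathematical Society, 1975).

[19] D. M. Kane, *The Gaussian surface area and noise sensitivity of degree-d polynomial threshold functions*, Comput. Complexity **20**, 389 (2011).
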